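# FIXED POINT SETS OF UNIFORMLY LIPSCHITZIAN QUASI-ϕ-ASYMPTOTICALLY NONEXPANSIVE MAPPINGS UNDER TYPICAL NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a separable uniformly convex and uniformly smooth Banach space of dimension at least three. For a residual set of equivalent norms on $X$, we study common fixed point sets of uniformly Lipschitzian quasi-ϕ-asymptotically nonexpansive self-mappings of a closed ball centered at the origin. If such a set has nonempty interior, it is a ball centered at the origin. In finite dimensions, the nonempty sets that occur are exactly these balls and the segments of rays from the origin. Both results persist if the Lipschitz condition is replaced by any modulus of continuity prescribed in advance. This limits the range of a hybrid convergence theorem of Zhang and Su, and of its extensions to Hölder continuous powers.

*Mathematics Subject Classification.* 47H09, 47H10, 46B20, 54E52.

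*Key words and phrases.* Hybrid algorithm, quasi-ϕ-asymptotically nonexpansive, generalized projection, typical norm.

## 1. Introduction

Let $E$ be a smooth real Banach space with duality mapping $J$, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Let $C\subset E$ be closed and convex. A mapping $T:C\to C$ is *uniformly Lipschitzian* if its powers have a common Lipschitz constant. It is *quasi-ϕ-asymptotically nonexpansive* if its fixed point set $F(T)$ is nonempty and there are numbers $k_n\ge1$, tending to $1$, with
$$\phi(q,T^nx)\le k_n\phi(q,x)\qquad(q\in F(T),\ x\in C,\ n\ge1).$$

In 2003, Nakajo and Takahashi [12] proved strong convergence of a hybrid projection method for nonexpansive mappings in Hilbert spaces. In 2006, Kim and Xu [9] treated asymptotically nonexpansive mappings. In 2007, Su and Qin [13] gave a Banach space version based on Alber's generalized projection $\Pi$ [1].

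In 2009, Zhang and Su [15] considered the following scheme for a family $\{T_i\}_{i\in I}$, with $x_0\in C$ and $Q_0=C$:
$$\begin{cases}
z_{n,i}=J^{-1}(\beta_nJx_n+(1-\beta_n)JT_i^nx_n),\\
y_{n,i}=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JT_i^nz_{n,i}),\\
C_n=\{v\in C:\phi(v,y_{n,i})\le\phi(v,x_n)+\xi_{n,i}\text{ for all }i\},\\
Q_n=\{v\in Q_{n-1}:\langle x_n-v,Jx_0-Jx_n\rangle\ge0\},\\
x_{n+1}=\Pi_{C_n\cap Q_n}x_0 .
\end{cases}\tag{1.1}$$
The $\xi_{n,i}$ are explicit tolerances that tend to zero for each $i$.

**Theorem ZS** ([15, Theorem 3.1]). *Suppose that $E$ is uniformly convex and uniformly smooth, $C$ is bounded, each $T_i$ is uniformly Lipschitzian and quasi-ϕ-asymptotically nonexpansive, and $F=\bigcap_iF(T_i)\neq\emptyset$. If $\alpha_n,\beta_n\in[0,1]$, $\limsup\alpha_n<1$ and $\beta_n\to1$, then $x_n\to\Pi_Fx_0$.*

The same two hypotheses on the mappings appear in later work, for instance [2]. In a Hilbert space they allow every nonempty closed convex $F\subset C$, because of the metric projection. In other spaces the natural candidate is $\Pi_F$, which is Example 3 of [15]. It is uniformly continuous on bounded sets [1], and Hölder estimates are available under further assumptions on the norm (see [10]). Even when $\Pi_F$ is not Lipschitzian, some other mapping or family might have the fixed point set $F$.

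The purpose of this article is to show that for most norms this does not happen, apart from a short list of sets. We take $C$ to be a ball centered at the origin, in a separable space of dimension at least three. For a typical uniformly convex and uniformly smooth renorming, the only sets $F$ with nonempty interior covered by Theorem ZS are the concentric balls (Theorem 3.1). In finite dimensions we find all the sets that are covered (Theorem 3.3). Improving Theorem ZS to allow Hölder powers, or any other modulus fixed before the norm, adds nothing to these lists. If the modulus may depend on the norm, every nonempty closed convex subset occurs (Remark 3.4).

The closest rigidity results known to us concern mappings with Lipschitz constant one. An example is Bruck's theorem [4] that, in dimension at least three, a bounded smooth convex body can be a nonexpansive retract only in a Hilbert space. Here the constant is unrestricted. The idea of using Baire category to obtain smooth but very irregular unit spheres comes from the work of Gruber [7] and Zamfirescu [14].

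## 2. Preliminaries

Throughout, $(X,|\cdot|)$ is a separable uniformly convex and uniformly smooth real Banach space. The closed balls $B(x,\rho)$ and distances to sets refer to $|\cdot|$. We fix countable dense subsets of $X$ and $X^*$ and call their elements *rational*.

Let $\mathcal N$ be the set of equivalent norms on $X$, with the metric of uniform convergence on $B(0,1)$. It is open in the complete space of continuous seminorms, so it is a Baire space. Let $\mathcal U$ be the set of norms in $\mathcal N$ that are uniformly convex and uniformly smooth. The symbols $J$ and $\phi$ always refer to the smooth norm denoted by $\|\cdot\|$. A *centered ball* is a set $\{x:\|x\|\le r\}$.

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\ge t$ and $\omega(t)\to0$ as $t\to0$. A mapping $S$ is *$(\omega,L)$-continuous* if
$$|Sx-Sx'|\le L\,\omega(L|x-x'|).$$
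We call $T$ *uniformly $\omega$-continuous* if, for some $L$, all its powers are $(\omega,L)$-continuous. The choice $\omega(t)=t$ gives the uniformly Lipschitzian mappings. On a bounded set, the single modulus $\max\{t,1/\log(2+1/t)\}$ covers uniformly Hölder powers of every exponent.

In the following examples the norm belongs to $\mathcal U$ and $C$ is a centered ball. Each mapping is a retraction with $\phi(q,Tx)\le\phi(q,x)$ for $q\in F(T)$, so it is quasi-ϕ-asymptotically nonexpansive.

**Example 1.** The radial retraction onto the centered ball of radius $r$ is $2$-Lipschitzian. The inequality holds because $\phi(q,tv)$ increases for $t\ge r$ when $\|v\|=1$ and $\|q\|\le r$.

**Example 2.** Let $\|v\|=1$, $0\le\alpha\le\beta$ and $\beta v\in C$. We call $\{tv:\alpha\le t\le\beta\}$ a *radial segment*; single points are included. Put $Tx=\min\{\beta,\max\{\alpha,\|x\|\}\}v$. This retraction is nonexpansive, and for $\alpha\le t\le\beta$,
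$$\phi(tv,Tx)\le(t-\|x\|)^2\le\phi(tv,x).$$

We shall use four lemmas.

**Lemma 2.1** ([8]). *In a uniformly convex smooth space, if $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $x_n-y_n\to0$.*

**Lemma 2.2** (cf. [6]). *The set $\mathcal U$ is residual in $\mathcal N$.*

*Proof.* For each $j$, consider the norms $N$ for which $N(x)^2+N(y)^2-\frac12N(x+y)^2$ has a positive infimum over $x,y\in B(0,1)$ with $|x-y|\ge1/j$. They form an open set. It is dense, since it contains all norms $(N^2+\varepsilon|\cdot|^2)^{1/2}$. So the uniformly convex norms form a residual set. Apply this also to $X^*$, noting that passage to the dual norm is a homeomorphism. □

**Lemma 2.3.** *Let $g,h$ be Gâteaux differentiable convex functions on $B(x,\rho)$. If $|g-h|\le\eta$ and $|g'-g'(x)|\le\varepsilon$ on this ball, then $|h'(x)-g'(x)|\le\varepsilon+2\eta/\rho$.*

*Proof.* For $|w|\le1$,
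$$\rho h'(x)w\le h(x+\rho w)-h(x)\le\rho g'(x)w+\rho\varepsilon+2\eta.\qquad\square$$

In particular, suppose that $\frac12N^2$ has a uniformly continuous derivative on a $\rho$-neighborhood of a bounded set. Then the duality mappings of smooth norms tending to $N$ converge to this derivative uniformly on that set.

**Lemma 2.4.** *Let $\|\cdot\|\in\mathcal U$, let $C$ be bounded, closed and convex, and let $T:C\to C$ be uniformly $\omega$-continuous and quasi-ϕ-asymptotically nonexpansive. Then $F(T)$ is closed and convex. Moreover:*

(a) *If $F(T)$ has nonempty interior, then $T^n$ converges pointwise to a mapping $R:C\to F(T)$.*

(b) *If $\dim X<\infty$, a subsequence of $\{T^n\}$ converges pointwise to a mapping $R:C\to C$ such that $\phi(q,TRx)=\phi(q,Rx)$ for $q\in F(T)$, $x\in C$.*

*In both cases $R$ is $(\omega,L)$-continuous for some $L$, and*
$$\phi(q,Rx)\le\phi(q,x)\qquad(q\in F(T),\ x\in C).\tag{2.1}$$

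*Proof.* The first assertion is [15, Lemma 2.4]. Let $M$ bound $\phi$ on $C\times C$. For $q\in F(T)$,
$$\phi(q,T^{n+m}x)\le\phi(q,T^nx)+(k_m-1)M.\tag{2.2}$$
Hence $\lim_n\phi(q,T^nx)$ exists and is at most $\phi(q,x)$. This gives (2.1) for any limit $R$, and it gives (b) by the Arzelà–Ascoli theorem.

For (a) we adapt the usual argument for Fejér monotone sequences (see [3, Chapter 5]). Suppose that $F(T)$ contains $\{q:\|q-z\|\le\rho\}$, and put $\lambda_n=\phi(z,T^nx)$. Optimizing (2.2) over this ball gives
$$2\rho\|JT^nx-JT^{n+m}x\|\le\lambda_n-\lambda_{n+m}+(k_m-1)M .$$
Letting $m\to\infty$ and then $n\to\infty$ shows that $\{JT^nx\}$ is Cauchy. So $\{T^nx\}$ converges, and its limit is fixed because $T$ is continuous. □

## 3. Main results

**Theorem 3.1.** *Let $\dim X\ge3$ and let $\omega$ be a modulus. There is a residual subset $\mathcal G$ of $\mathcal N$, contained in $\mathcal U$, such that the following holds for every norm in $\mathcal G$. Let $C$ be a centered ball, and let $\{T_i\}_{i\in I}$ be uniformly $\omega$-continuous quasi-ϕ-asymptotically nonexpansive self-mappings of $C$. If $\bigcap_iF(T_i)$ has nonempty interior, then it is a centered ball.*

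*Proof.* Let $e\in X$ and $a,b\in X^*$ be rational, and let $L\in\mathbb N$. Write $\ell(x)=a(x)/b(x)$ when $b(x)>0$.

Let $\mathcal B=\mathcal B(e,a,b,L)$ consist of the smooth norms for which there are sets $F\subset C\subset X$, a mapping $R:C\to F$, a connected set $\Gamma\subset F$ and points $q_\pm\in F$ with these properties:

1. $R$ is $(\omega,L)$-continuous, and $\phi(q,Rx)\le\phi(q,x)$ for $q\in F$, $x\in C$.
2. On $\Gamma\cup\{q_\pm\}$ we have $|x|\le L$ and $b(x)\ge\frac12$. Also $\ell(q_-)\le-\frac12$ and $\ell(q_+)\ge\frac12$.
3. Every $y\in\Gamma$ satisfies $B(y,1/L)\subset C$, $|\ell(y)|\le\frac14$, $a(e)-\ell(y)b(e)\ge\frac12$, and $\operatorname{dist}(y+te,F)\ge t/L$ for $t\ge0$.
4. The function $\langle e,J\cdot\rangle$ takes on $\Gamma$ a value $\ge1/L$ and a value $\le-1/L$.

**Step 1.** We first show that $\mathcal B$ is nowhere dense. The idea is to put short polygonal paths on the spheres of the norm, and to show that such a path cannot leave $F$.

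Fix $N_0\in\mathcal U$, with duality mapping $J_0$. For $n\in\mathbb N$, let $N_1$ be the norm whose unit ball is the sum of the unit ball of $N_0$ and the segment $[-e/n,e/n]$. Its dual norm $N_0^*(f)+|f(e)|/n$ is uniformly convex, so $N_1$ is uniformly smooth. Put
$$a_j=a-jn^{-2}b,\qquad P(x)=n^{-3}\sum_{|j|\le n^2}|a_j(x)|,\qquad N=N_1+P .$$
Then $P(x)=O(|x|/n)$, and $N\to N_0$ as $n\to\infty$. By Lemma 2.2, it suffices to prove that $N\notin\overline{\mathcal B}$ for large $n$. The constants in $O(\cdot)$ and the meaning of "large" depend only on $N_0,e,a,b,L$.

Fix a large $n$, and suppose that a sequence of norms $\|\cdot\|\in\mathcal B$ tends to $N$. We suppress the index of the sequence, on which $F,R,\Gamma$ and the other objects depend. We write $o(1)$ for quantities that tend to zero along it.

By property 4 and Lemma 2.3, the function $\langle e,J_0\cdot\rangle$ eventually changes sign on $\Gamma$. Choose $y\in\Gamma$ where it vanishes, and put
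$$r_0=N_0(y),\qquad f=J_0y/r_0,\qquad r=N(y).$$
Then $N_1^*(f)=1$, and $N_1(y+te)=f(y+te)=r_0$ for $|t|\le r_0/n$. For these $t$ let
$$\gamma(t)=\frac{r}{N(y+te)}\,(y+te).$$
Thus $N(\gamma(t))=r$ and $N_1'(\gamma(t))=f$. Since $|N(y+te)-r|\le|t|P(e)$, we have
$$\gamma(t)=y+te+O(n^{-2}).\tag{3.1}$$
By properties 2 and 3, the derivative of $\ell(\gamma(t))=\ell(y+te)$ lies between two positive constants, and $|\ell(\gamma(t))|\le\frac13$.

Let $t_1<\dots<t_m$ be the points of $(0,r_0/n]$ at which $\ell(\gamma(t))\in n^{-2}\mathbb Z$. Put $x_0=y$ and $x_\nu=\gamma(t_\nu)$. We have $t_m\ge r_0/(2n)$. Passing to a subsequence, we may assume that $m$ is constant. We claim that
$$\operatorname{dist}(x_\nu,F)=o(1)\qquad(0\le\nu\le m).\tag{3.2}$$
This will finish Step 1, because (3.1) and property 3 give $\operatorname{dist}(x_m,F)\ge r_0/(2nL)-O(n^{-2})$, which is bounded away from zero.

The claim holds for $\nu=0$. Suppose that it holds for $x'=x_{\nu-1}$. Let $x=x_\nu$ and $\ell(x)=jn^{-2}$. Near $x$, on the two sides of $\ker a_j$, the seminorm $P$ agrees with the linear functionals
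$$P^-=n^{-3}\Big(\sum_{i<j}a_i-\sum_{i\ge j}a_i\Big),\qquad P^+=P^-+2n^{-3}a_j .$$
Let $\delta$ be the square root of the distance from $\|\cdot\|$ to $N$, and put $x^\pm=x\pm\delta e$. Since $a_j(e)\ge\frac14$, we have $N=N_1+P^\pm$ on a ball about $x^\pm$ whose radius is a fixed multiple of $\delta$. Lemma 2.3 gives
$$Jx^\pm=r(f+P^\pm)+o(1).\tag{3.3}$$
Put $z=Rx$ and $z^\pm=Rx^\pm$. Property 1 gives $z^\pm=z+o(1)$.

We next show that $z$ is close to the curve $\gamma$. Choose $q\in F$ with $q=x'+o(1)$. As $(f+P^-)(x')=N(x')=r$, (3.3) gives $\phi(q,x^-)=o(1)$. Hence $\phi(q,z^-)=o(1)$. It follows that $\|z^-\|=r+o(1)$ and $\langle q+z^-,Jz^-\rangle=2r^2+o(1)$. Therefore
$$N(z)=r+o(1),\qquad N(x'+z)=2r+o(1).$$
Both $N_1$ and $P$ satisfy the triangle inequality, so $N_1(x'+z)=N_1(x')+N_1(z)+o(1)$. A functional that norms $x'+z$ for $N_1$ therefore almost norms both $x'$ and $z$. By uniform convexity of $N_1^*$ it equals $f+o(1)$. Thus $f(z)=N_1(z)+o(1)$.

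Write $z/N_1(z)=w+te$ with $N_0(w)\le1$ and $|t|\le1/n$. Then $f(w)=1+o(1)$, and uniform convexity of $N_0$ gives $w=y/r_0+o(1)$. Consequently $z=z'+o(1)$ for some point $z'$ of the curve $\gamma$.

It remains to show that $\ell(z')=\ell(x)+o(1)$. Suppose that $\ell(z')\ge\ell(x)+c$ along a subsequence, with $c>0$. For small $\lambda>0$,
$$P(z'+\lambda q_-)-P(z')\le\lambda P^+(q_-).$$
Indeed, for $i\le j$ the functional $a_i$ is positive at both points, while for $i>j$ we have $|a_i(q_-)|=-a_i(q_-)$. Use the inequality
$$2\lambda\langle q_-,Jz^-\rangle\le\|z^-+\lambda q_-\|^2-\|z^-\|^2$$
and the uniform smoothness of $N_1$. Passing to the limit along the sequence and then letting $\lambda\to0$, we obtain
$$\langle q_-,Jz^-\rangle\le r(f+P^+)(q_-)+o(1).$$
On the other hand, $\phi(q_-,z^-)\le\phi(q_-,x^-)$, and both $z^-$ and $x^-$ have norm $r+o(1)$. So (3.3) gives
$$\langle q_-,Jz^-\rangle\ge r(f+P^-)(q_-)+o(1).$$
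Together these give $a_j(q_-)\ge o(1)$. This is impossible, because $a_j(q_-)=b(q_-)(\ell(q_-)-\ell(x))\le-\frac1{12}$.

If $\ell(z')\le\ell(x)-c$ along a subsequence, the same argument applies to $q_+,x^+,z^+$, with $P^+$ and $P^-$ interchanged. It gives $a_j(q_+)\le o(1)$, whereas $a_j(q_+)\ge\frac1{12}$.

Hence $z=x+o(1)$. Since $z\in F$, this proves (3.2).

Let $\mathcal G$ be $\mathcal U$ with the countably many sets $\mathcal B$ removed, and fix a norm in $\mathcal G$. It suffices to treat one mapping $T$ whose fixed point set $F$ has nonempty interior. Take $R$ from Lemma 2.4(a), and put $\Sigma=\partial F\cap\operatorname{int}C$. Radial projection from an interior point of $F$ is a bi-Lipschitz homeomorphism of a sphere onto $\partial F$.

**Step 2.** Next, we show that
$$\langle q-y,Jy\rangle\le0\qquad(y\in\Sigma,\ q\in F).\tag{3.4}$$

Suppose that $y_0\in\Sigma\setminus\{0\}$ and $q_-\in\operatorname{int}F$ satisfy $\langle q_--y_0,Jy_0\rangle=0$. These two points are linearly independent. Since $\dim X\ge3$, there is $q_+\in F$ outside their span. Choose $a,b\in X^*$ with
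$$a(y_0)=0,\qquad a(q_\pm)=\pm1,\qquad b(y_0)=b(q_\pm)=1,$$
and put $e=y_0-q_-$. Let $\Gamma$ be a small connected neighborhood of $y_0$ in $\partial F$.

Properties 1–3 hold for large $L$, and they persist under small changes of $e,a,b$. Only the distance estimate needs comment. For $y\in\Gamma$ we have $B(y-e,1/L)\subset\operatorname{int}F$. If $F$ contained a point within distance less than $t/L$ of $y+te$, convexity would give $y\in\operatorname{int}F$.

The set $\Gamma$ contains a point $y_1\notin\mathbb Ry_0$, so $Jy_0$ and $Jy_1$ are linearly independent. As $\langle e,Jy_0\rangle=0$, an arbitrarily small change of $e$ makes $\langle e,Jy_0\rangle$ and $\langle e,Jy_1\rangle$ nonzero and of opposite signs. Thus properties 1–4 hold for some rational $e,a,b$ and some $L$. This contradicts the choice of the norm.

So, for each $y\in\Sigma\setminus\{0\}$, the functional $\langle\,\cdot-y,Jy\rangle$ has constant sign on $F$. If it is nonnegative, $y$ is the unique point of least norm in $F$. Hence (3.4) holds at all points of $\Sigma$ but at most one. Since $\Sigma$ has no isolated points, it holds at all of them.

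**Step 3.** Finally, we identify $F$. For $y,y'\in\Sigma$, convexity and (3.4) give
$$\|y'\|^2-\|y\|^2\le2\langle y'-y,Jy'\rangle\le2\langle y'-y,Jy'-Jy\rangle .$$
The same holds with $y,y'$ interchanged, and $J$ is uniformly continuous on $C$. So the norm is constant along Lipschitz paths in $\Sigma$, and hence locally constant on $\Sigma$.

If $F\ne C$, there is a point $y\in\Sigma$. The set of points of $\partial F$ with norm $\|y\|$ is then open and closed in the connected set $\partial F$. Thus $\partial F$ lies in a sphere centered at the origin, and $F$ is the corresponding ball. This completes the proof. □

**Corollary 3.2.** *For every $\varepsilon>0$ there is a uniformly convex and uniformly smooth norm on $\ell_2$, within a factor $1+\varepsilon$ of the Hilbert norm, with the following property. Whenever Theorem ZS applies on a centered ball and $F$ has nonempty interior, the origin is a common fixed point and the limit of* (1.1) *is a multiple of $x_0$.*

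*Proof.* The set $\mathcal G$ is dense, and the generalized projection onto a centered ball is the radial retraction. □

In finite dimensions the assumption on the interior can be dropped.

**Theorem 3.3.** *Let $3\le d=\dim X<\infty$ and let $\omega$ be a modulus. There is a residual subset of $\mathcal N$, contained in $\mathcal U$, such that the following holds for each of its norms and each centered ball $C$. A nonempty set $F\subset C$ is the common fixed point set of a family of uniformly $\omega$-continuous quasi-ϕ-asymptotically nonexpansive self-mappings of $C$ if and only if $F$ is a centered ball or a radial segment.*

*Proof.* Sufficiency is given by Examples 1 and 2. The listed sets are closed under nonempty intersections, so for necessity it is enough to consider one mapping. For $u\in X$, write $\psi_u(x)=\langle u,Jx\rangle$. This function is homogeneous of degree one. For a norm in $\mathcal U$ and $u\ne0$, it is strictly increasing in the direction $u$.

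**Step 1.** We first show that a residual set of norms has the following property.

(A) *If $U$ is open and bounded, $S:U\to X$ is $(\omega,L)$-continuous for some $L$, and $\psi_u\circ S=\psi_u$ for some $u\ne0$, then $S$ is the identity.*

For rational $a\in X^*$ and $L\in\mathbb N$, let $\mathcal C(a,L)$ consist of the smooth norms for which there are $x,u\in B(0,L)$ and an $(\omega,L)$-continuous mapping $S:B(x,1/L)\to B(0,L)$ with
$$a(x)=0,\qquad\min\{|x|,\,a(u),\,|a(Sx)|\}\ge1/L,\qquad\psi_u\circ S=\psi_u .$$
Let $N=N_0+|a(\cdot)|/n$ with $N_0\in\mathcal U$, and suppose that norms in $\mathcal C(a,L)$ tend to $N$. Put $x^\pm=x\pm\delta u$, with $\delta$ as in (3.3). Lemma 2.3 gives
$$\psi_u(x^+)-\psi_u(x^-)=2N(x)a(u)/n+o(1),$$
which is bounded away from zero. The points $Sx^\pm$ stay away from $\ker a$, and their difference tends to zero. So Lemma 2.3 also gives $\psi_u(Sx^+)-\psi_u(Sx^-)=o(1)$, a contradiction. Hence $\mathcal C(a,L)$ is nowhere dense.

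Take a norm in $\mathcal U$ outside all these sets, and let $S,U,u$ be as in (A). Suppose that $x\in U\setminus\mathbb Ru$ and $Sx\notin\mathbb Rx$. Some $a\in X^*$ satisfies $a(x)=0$, $a(u)>0$ and $a(Sx)\neq0$. After a small change of $a$ and $x$ we may take $a$ rational, which places the norm in some $\mathcal C(a,L)$. Therefore $Sx\in\mathbb Rx$. By homogeneity, $Sx=x$ whenever also $\psi_u(x)\ne0$. Such points are dense in $U$, so (A) holds.

**Step 2.** Next, we remove a second family of nowhere dense sets. Let $a_1,\dots,a_{d-1},b$ be a rational basis of $X^*$ and let $L\in\mathbb N$. Put
$$\ell_i=a_i/b,\qquad W=\{x:|x|\le L,\ b(x)\ge1/L\}.$$
Let $\mathcal D$ consist of the smooth norms for which there are $y\in X$, $u\in B(0,L)$ and mappings $S_n:B(y,1/L)\to W$, $n\in\mathbb N$, such that $B(y,1/L)\subset W$,
$$|\psi_u(y)|\ge1/L,\qquad|\ell_i(y)|\le\tfrac12,\qquad a_i(u)-\ell_i(y)b(u)\ge1/L\quad(1\le i<d),\tag{3.5}$$
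$$|S_nx-S_nx'|\le Ln^2\omega(L|x-x'|),\qquad|\psi_u(S_nx)-\psi_u(x)|\le L\big(\phi(y,x)+n^{-2}\big),\tag{3.6}$$
and the image of every $S_n$ has empty interior. We show that $\mathcal D$ is nowhere dense.

Fix a norm $N_0$ of class $C^2$ away from the origin. Such norms are dense, as one sees by averaging over linear maps near the identity. We add creases of $2(d-1)$ types to $N_0$, each type weaker but much sharper than the previous one. The mapping $S_n$ will have to preserve each type.

Let $s=1/n$. Number the pairs $(i,\epsilon)$, where $1\le i<d$ and $\epsilon\in\{0,1\}$, by $h=1,\dots,2d-2$. For the pair numbered $h$ put
$$i(h)=i,\qquad Z_h=\{js:|j|\le n,\ j\equiv\epsilon\bmod2\},\qquad\theta_h=s^{1+h/(2d)} .$$
Starting from $\delta_0=s$, choose $\delta_h>0$ with
$$n^3\omega(n\delta_h)\le s\,\delta_{h-1}.$$
Let $\nu_h$ be the measure that spreads mass $\theta_h$ uniformly over each interval $[\tau-\delta_h,\tau+\delta_h]$, $\tau\in Z_h$. Define
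$$N(x)=N_0(x)+\sum_h\int|a_{i(h)}(x)-\tau b(x)|\,d\nu_h(\tau).$$
The total mass is $O(s^{1/(2d)})$, so $N\to N_0$ as $n\to\infty$. It suffices to show that $N\notin\overline{\mathcal D}$ for large $n$. In this step, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$, with constants depending only on $N_0$, the basis and $L$.

The norm $N$ is $C^1$ on $\{b>0\}$. Suppose that $N\in\overline{\mathcal D}$. By Lemma 2.3 there is a norm in $\mathcal D$ whose duality mapping is within $s^2$ of that of $N$ on $W$. Differentiating $N$, we obtain for $x,x'\in W$
$$Jx-Jx'=2N(x)\sum_h\int_{\ell_{i(h)}(x')}^{\ell_{i(h)}(x)}(a_{i(h)}-\tau b)\,d\nu_h(\tau)+O(|x-x'|+s^2).\tag{3.7}$$
Write $S=S_n$ and $\psi=\psi_u$. If $x=y+O(s)$, then (3.7) gives $Jx-Jy=O(s)$. Hence $\phi(y,x)\le2\langle x-y,Jx-Jy\rangle=O(s^2)$, and (3.6) yields
$$\psi(Sx)=\psi(x)+O(s^2).\tag{3.8}$$

Let $j_i=\lfloor n\ell_i(y)\rfloor$, $\Phi=(\ell_1,\dots,\ell_{d-1},\psi)$, and
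$$Q=\{x:\ b(x)>0,\ \ j_is\le\ell_i(x)\le(j_i+1)s\text{ for all }i,\ \ |\psi(x)-\psi(y)|\le s\}.$$
Points satisfying these inequalities for the $\ell_i$, and having $b(x)=b(y)$, are within $O(s)$ of $y$. At them $\psi=\psi(y)+O(s)$. By homogeneity and (3.5), $\Phi$ therefore maps $Q$ homeomorphically onto a rectangular box, and $Q\subset B(y,O(s))$.

Consider a face of $Q$ on which $\ell_i$ equals a constant $\tau_0$. Let $h$ be the index with $i(h)=i$ and $\tau_0\in Z_h$. For $x$ in this face, choose $x^\pm=x+O(\delta_h)$ with $\ell_i(x^\pm)=\tau_0\pm\delta_h$. For large $n$, both pairs $(x^+,x^-)$ and $(Sx^+,Sx^-)$ have diameter at most $s\delta_{h-1}\le s^2$.

Apply (3.7) to either pair and evaluate it at $u$. A term with index $g<h$ is
$$O(\theta_g\,s\delta_{h-1}/\delta_g)=O(s^2).$$
A term with $g>h$ is $O(\theta_g)$, and the remainder is $O(s^2)$. All these quantities are $o(\theta_h)$.

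For the pair $(x^+,x^-)$, the term with index $h$ is at least a positive constant times $\theta_h$, by (3.5). In view of (3.8), the term with index $h$ cannot vanish for the pair $(Sx^+,Sx^-)$. Therefore $\ell_i(Sx)$ lies within $O(s^2)$ of $Z_h$. The face is connected, so $\ell_i\circ S$ stays within $O(s^2)$ of a single point of $Z_h$ on the whole face.

Opposite faces have different parities, so the two points obtained in this way differ by at least $s$. On the two remaining faces, (3.8) gives $\psi\circ S=\psi(y)\pm s+O(s^2)$.

The Poincaré–Miranda theorem [11] states that a continuous mapping of a box in $\mathbb R^d$ into $\mathbb R^d$ has a zero if each coordinate has opposite signs on the corresponding pair of faces. It follows that $\Phi(S(Q))$ contains an open box whose last coordinate is never zero. Since $\Phi$ is continuous and injective on $\{b>0,\ \psi\ne0\}$, the set $S(Q)$ has nonempty interior. This contradicts the definition of $\mathcal D$.

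**Step 3.** Finally, fix a norm in $\mathcal G$ that satisfies (A) and lies outside all the sets $\mathcal D$. Let $T$ be a mapping as in the theorem, and take $R$ from Lemma 2.4(b). If $y\pm u\in F(T)$, then $y\in F(T)$, and (2.1) at the two points $y\pm u$ gives
$$2|\psi_u(Rx)-\psi_u(x)|\le\phi(y,x)\qquad(x\in C).\tag{3.9}$$
Suppose that $F(T)$ is not a radial segment. There are two cases.

*Case 1: $F(T)$ contains two linearly independent points.* On the segment joining them, choose points $y\pm u$ with $u\ne0$ and $\psi_u(y)\ne0$. Then $y,u$ are independent and $y\in\operatorname{int}C$. Put $S_n=R$, and take a rational $b$ with $b(y)>0$. Since $Ry=y$, the images of a small ball about $y$ lie in $W$ for large $L$. The estimates (3.6) follow from Lemma 2.4 and (3.9).

*Case 2: $F(T)$ contains $\pm u$ for some $u\ne0$.* We may assume that $u\in\operatorname{int}C$. Put $S_nx=n^2R(n^{-2}x)$. Applying (3.9) with $y=0$, and (2.1) with $q=n^{-2}u$, we get
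$$2|\psi_u(S_nx)-\psi_u(x)|\le n^{-2}\|x\|^2,\qquad\phi(u,S_nx)\le\phi(u,x).$$
Take a rational $b$ with $b(u)>0$. By Lemma 2.1, for large $L$ all the $S_n$ map one small open neighborhood of $u$ into $W$. Choose $y\notin\mathbb Ru$ in that neighborhood, with $b(y)>0$ and $\psi_u(y)\ne0$. Again (3.6) holds for large $L$.

In either case, the annihilator of $y$ has a basis of functionals that are positive at $u$. Rational approximations $a_1,\dots,a_{d-1}$ to them form a basis together with $b$, and they satisfy (3.5) for large $L$. Since the norm is not in $\mathcal D$, the image of some $S_n$ has nonempty interior. Hence $R(C)$ contains a nonempty open set $U$.

By Lemma 2.4(b), $\phi(q,Tx)=\phi(q,x)$ for $x\in U$ and $q\in F(T)$. Subtracting these identities for two points of $F(T)$ that differ by $2u$ gives $\psi_u\circ T=\psi_u$ on $U$. By (A), $U\subset F(T)$. Theorem 3.1 now shows that $F(T)$ is a centered ball. This completes the proof. □

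**Remark 3.4.** The modulus must be fixed before the norm. Let $\|\cdot\|\in\mathcal U$, let $F$ be a nonempty closed convex subset of a centered ball $C$, and put $y=\Pi_Fx$ and $y'=\Pi_Fx'$ for $x,x'\in C$. The variational inequality for $\Pi_F$ [1] gives
$$\phi(y,y')+\phi(y',y)\le2\langle y-y',Jx-Jx'\rangle .$$
By Lemma 2.1, all these retractions are uniformly $\omega$-continuous on $C$ for one modulus $\omega$, which depends on the norm and on $C$. They are also quasi-ϕ-asymptotically nonexpansive.

The proof of Theorem ZS uses the Lipschitz bound only for the continuity of $T_i$ and for the implication $u_n-v_n\to0\Rightarrow T_i^nu_n-T_i^nv_n\to0$. It therefore extends without change to uniformly $\omega$-continuous mappings, for every $\omega$. With $\omega$ unrestricted, this routine extension covers every $F$. With $\omega$ prescribed, it is subject to Theorems 3.1 and 3.3.

**Remark 3.5.** Both theorems fail in dimension two, for every norm in $\mathcal U$. Let $A$ be an arc of the unit circle so short that $\langle q,Jq'\rangle\ge0$ for $q,q'\in A$. Let $\rho$ be a Lipschitz retraction of the circle onto $A$ that is constant on each of the two arcs complementary to $A\cup(-A)$.

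For $q\in A$, the function $\langle q,J\cdot\rangle$ decreases along both half circles from $q$ to $-q$, and it is nonpositive on $-A$. Hence $\langle q,J\rho(v)\rangle\ge\langle q,Jv\rangle$ for every unit vector $v$. So $Tx=\|x\|\rho(x/\|x\|)$, with $T0=0$, is a Lipschitz retraction of $C$ onto a sector, and $\phi(q,Tx)\le\phi(q,x)$ for every $q$ in that sector.

**Remark 3.6.** The proof of Theorem 3.3 uses compactness and a finite dimensional fixed point theorem. We do not know whether its conclusion holds in infinite dimensions for fixed point sets with empty interior.
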